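# The Exact Price of Universal Discrete Denoising on a Countably Infinite Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nötzel and Winter showed that a picture over a finite alphabet can be denoised from three noisy copies, made by unknown invertible memoryless channels, as well as if the channels were known. We determine what remains of this on a countably infinite alphabet. Here "invertible" means injective on probability distributions, and distortion is the Hamming distance up to a renaming of the colours.

For any number $K\ge3$ of copies, the answer depends only on the number of disjoint pairs of copies known to share a channel. The minimax excess distortion that persists for arbitrarily large pictures, over randomized algorithms, is exactly $1$ with no such pair, $3-2\sqrt2$ with one pair, and $0$ with two. Thus no number of unrelated copies permits universal denoising. With one common channel, three copies identify the model, but four are needed to denoise optimally.

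## I. Introduction

Suppose that a picture with $n$ pixels has been recorded $K$ times. The original is a string $x^n$ of colours, and the $j$-th copy is the output of a memoryless channel $W_j$. The data $\mathbf y=(y_{lj})$ therefore have probability
$$\mathbb P(\mathbf y|x^n)=\prod_{l=1}^n\prod_{j=1}^K w_j(y_{lj}|x_l).$$
Neither the channels nor the colour frequencies are known. The names of the colours cannot be recovered, so errors are counted after the most favourable renaming. For a finite alphabet, invertible channels and $K\geq3$, Nötzel and Winter [1] gave an algorithm, UDDA, that asymptotically matches a decoder knowing all parameters.

The number of colours enters their estimates but not their conclusion. One may thus expect the conclusion to survive when colours are counts or words, of which there is an unlimited supply. Invertibility remains a natural assumption. For instance, the photon-counting channel, which maps $x\in\mathbb N$ to a Poisson variable of mean $x$, sends distinct input distributions to distinct output distributions, although its inverse is unbounded.

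The following example shows where this expectation goes wrong.

**Example.** Let all copies use one channel with outputs $\pm1$, and let $0<\sigma^2\le\delta<1$. In a first system there are two equally frequent colours, with mean outputs $\pm\sigma$. In a second system there is one colour of frequency $1-\delta$ with mean output $0$, and there are two rare colours of frequency $\delta/2$ with mean outputs $\pm\sigma/\sqrt\delta$.

In both systems the first three moments of the mean output are $0,\sigma^2,0$, so three copies cannot tell them apart. Four copies can, since the fourth moments are $\sigma^4$ and $\sigma^4/\delta$.

The second channel is not invertible, which is how the finite theory excludes it. With infinitely many output letters, however, it can be made invertible by an arbitrarily small change. The frequent colour can then be split in two again, and so on without end.

We turn this into lower bounds for all algorithms, and we give algorithms that match them. If the channels are unrelated, every algorithm mislabels nearly all pixels, for infinitely many $n$, on some fixed system where the informed decoder mislabels almost none. If $K\ge3$ and one pair of copies is known to share a channel, the model is identifiable, yet a worst-case excess distortion of $3-2\sqrt2\approx0.172$ remains. A second, disjoint pair removes it.

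## II. Related work

Universal denoising for a known channel was introduced in [2], and extended to general output alphabets in [3] and to continuous signals in [4]. Channel uncertainty with one copy and finite alphabets is treated in [5]. Recently, Frey, Manton and Zhu [6] allowed both unknown channels and general alphabets. They show that identifiability suffices for vanishing regret in a *countable family* of i.i.d. models, and they bound the regret in smooth finite-dimensional families. Our families are of neither kind, and identifiability does not suffice for them.

The algorithm of [1] rests on a uniqueness theorem [7] related to that of Kruskal [8]. See [9] for finite mixtures on general spaces, and [10] for injectivity assumptions with continuous latent variables.

The closest precursor of our threshold is due to Vandermeulen and Scott [11]. They consider finite mixtures of linearly independent components, observed in groups of identically distributed samples. Three samples per group single out the mixture among those with no more components, and four single it out among all finite mixtures. Both numbers are sharp. Theorem 4(c) below extends the statement about four samples to countably many components, and to two channels each used twice. Our main theorem gives this distinction an operational meaning and an exact cost.

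An analogue of our impossibility result in source coding is [12]. Topological obstructions to consistent estimation go back to Le Cam and Schwartz [13], and Freedman [14] used Baire category on countable alphabets. The isometry in the proof of Theorem 4 is in the spirit of flat extensions of moment matrices [15]. The equalizing strategy in Lemma 9 is a discrete version of one used in minimax-regret pricing [16].

## III. Definitions

### A. Notation

Colours and output letters range over $\mathbb N=\{1,2,\dots\}$, and $[K]=\{1,\dots,K\}$. The set $\mathcal P(\mathbb N)$ of probability distributions carries the $\ell^1$-norm $\|\cdot\|$. By Scheffé's lemma, pointwise convergence within this set implies convergence in norm. The $\ell^2$-norm is written $\|\cdot\|_2$.

A channel $W$ is *invertible* if it is injective on $\mathcal P(\mathbb N)$. Equivalently, $\sum_xv(x)w(\cdot|x)=0$ with $v\in\ell^1$ forces $v=0$. No bound on the inverse is assumed.

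A *system* $\theta=(p,W_1,\dots,W_K)$ consists of a colour distribution and $K$ channels. It is invertible if all its channels are. For $y\in\mathbb N^K$ we put
$$P_\theta(x,y)=p(x)\prod_jw_j(y_j|x),\qquad q_\theta(y)=\sum_xP_\theta(x,y).$$

The *agreement* of two strings is
$$A(\hat x^n,x^n)=\max_\tau\tfrac1n\bigl|\{l:\hat x_l=\tau(x_l)\}\bigr|,$$
where $\tau$ ranges over the permutations of $\mathbb N$. Their distortion is $1-A$. Other countable sets of labels are regarded as subsets of $\mathbb N$. The minimal clairvoyant ambiguous distortion of [1] is here
$$d_{\rm MCA}(\theta)=1-\sum_y\max_xP_\theta(x,y).$$

### B. Definition of the price of universality

An *algorithm* is a sequence $\mathcal C=(C_n)$ of possibly randomized maps from $(\mathbb N^K)^n$ to $\mathbb N^n$. Computational cost is disregarded.

**Definition 1 (Asymptotic distortion).** Adapting [1], let $D(\mathcal C,\theta)$ be the infimum of all $D$ such that
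$$\mathbb P\bigl(1-A(C_n(\mathbf y),x^n)>D\bigr)\to0$$
for every sequence of pictures $x^n$ whose types converge to $p$. Further, let
$$\bar D(\mathcal C,\theta)=\limsup_n\mathbb E\bigl[1-A(C_n(\mathbf y),X^n)\bigr],\qquad X^n\sim p^{\otimes n}.$$

The types of an i.i.d. sequence converge almost surely, so $\bar D\le D$ by dominated convergence. We prove lower bounds for $\bar D$ and upper bounds for $D$.

**Definition 2 (Design and price).** A *design* is a partition $\mathcal D$ of $[K]$, known to the algorithm. Let $\Theta(\mathcal D)$ be the set of invertible systems in which $W_j=W_{j'}$ whenever $j$ and $j'$ lie in the same block. The *number of pairs* and the *price* of the design are
$$t(\mathcal D)=\sum_{I\in\mathcal D}\lfloor|I|/2\rfloor,\qquad 
\Pi(\mathcal D)=\inf_{\mathcal C}\sup_{\theta\in\Theta(\mathcal D)}\bigl[D(\mathcal C,\theta)-d_{\rm MCA}(\theta)\bigr].$$
An algorithm is *universal* for $\mathcal D$ if $D(\mathcal C,\theta)\le d_{\rm MCA}(\theta)$ on all of $\Theta(\mathcal D)$.

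The limit in $n$ is taken for each system separately. No uniformity in the channels is demanded.

We number the copies so that $1,2$ share a block if $t\ge1$, and $3,4$ also share a block if $t\ge2$. If $t=1$, the only block that is not a singleton is taken to be $\{1,2\}$ or $\{1,2,3\}$. Throughout, $\kappa=3-2\sqrt2$.

## IV. Main results

### A. The price of universality

**Theorem 1.** *For every $K\ge3$ and every design $\mathcal D$,*
$$\Pi(\mathcal D)=\begin{cases}1&\text{if }t(\mathcal D)=0,\\ 3-2\sqrt2&\text{if }t(\mathcal D)=1,\\ 0&\text{if }t(\mathcal D)\ge2.\end{cases}$$
*A universal algorithm for $\mathcal D$ exists if and only if $t(\mathcal D)\ge2$.*

The lower bounds take the following form.

**Theorem 2.** *Let $K\ge3$, let $\mathcal C$ be any algorithm, and let $\varepsilon>0$.*

*(a) There is an invertible system with $d_{\rm MCA}(\theta)\le\varepsilon$ and $\bar D(\mathcal C,\theta)\ge1-\varepsilon$.*

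*(b) There is an invertible system with $W_1=W_2=W_3$ and $\bar D(\mathcal C,\theta)\ge d_{\rm MCA}(\theta)+\kappa-\varepsilon$.*

In particular, running UDDA on a truncated alphabet fails, however the truncation level is chosen. Both parts follow from one principle: certain ambiguities of finite *non-invertible* systems reappear among countable *invertible* ones.

**Definition 3 (Template).** A *template* is a family of finitely valued random variables $V_1,\dots,V_r$ and $B=(B_1,\dots,B_K)$ with two properties. Each $V_i$ with $i<r$ is a function of $V_{i+1}$. For each $i$, the $B_j$ are conditionally independent given $V_i$.

The template is *symmetric* if the conditional law of $B$ given $V_r$ depends only on $V_1$, and $B_1,B_2,B_3$ have the same conditional law. We write $e_i$ for the least probability of error in guessing $V_i$ from $B$.

A template offers $r$ successively finer notions of colour for the same data. The next theorem says that an algorithm has to serve all of them at once.

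**Theorem 3.** *Given a template, an algorithm $\mathcal C$ and $0<\varepsilon<1$, there are invertible systems $\theta^{(1)},\dots,\theta^{(r)}$ and randomized maps $B^n\mapsto\hat X^n$ such that, for all $i\in[r]$,*
$$d_{\rm MCA}(\theta^{(i)})\le e_i+\varepsilon,\qquad 
\liminf_n\mathbb E\,A(\hat X^n,V_i^n)\ge1-\bar D(\mathcal C,\theta^{(i)})-3\varepsilon .$$
*Here $B^n$ and $V_i^n$ come from $n$ independent draws of the template. If the template is symmetric, all these systems have $W_1=W_2=W_3$.*

### B. Two matching algorithms

Let $\mathcal W$ be the set of tuples $w=(w_1,\dots,w_K)\in\mathcal P(\mathbb N)^K$ that are constant on the blocks of $\mathcal D$. It is a complete separable metric space under $\|w-w'\|=\sum_j\|w_j-w_j'\|$. Put $\pi_w(y)=\prod_jw_j(y_j)$, so that $\|\pi_w-\pi_{w'}\|\le\|w-w'\|$.

A system defines the points $w^x=(w_j(\cdot|x))_j$ and the measure $\nu=\sum_xp(x)\delta_{w^x}$. For any Borel probability measure $\mu$ on $\mathcal W$, let
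$$q_\mu=\int\pi_w\,d\mu,\qquad J_j(\mu)=\int\|w_1\|_2^2\,\|w_j\|_2^2\,d\mu,\qquad J=\sum_{j\ge3}J_j .$$

**Theorem 4.** *Let $K\ge3$, $t(\mathcal D)\ge1$ and $\theta\in\Theta(\mathcal D)$. Suppose that $q_\mu=q_\theta$.*

*(a) $J(\mu)\ge J(\nu)$, with equality only for $\mu=\nu$.*

*(b) If $\mu$ also comes from a system in $\Theta(\mathcal D)$, then $\mu=\nu$.*

*(c) If $t(\mathcal D)\ge2$, then $(w_1,w_3)$ has the same law under $\mu$ and $\nu$.*

By (b), the output distribution determines the system, up to renaming and colours of probability zero. The price $3-2\sqrt2$ is therefore paid in an identifiable model.

Part (a) suggests an estimator. Let $\hat q$ be the empirical distribution of the tuples $y_l=(y_{l1},\dots,y_{lK})$. Put
$$\mathcal M_n=\{\mu:\|q_\mu-\hat q\|_2\le n^{-1/4}\},$$
and choose $\hat\mu\in\mathcal M_n$ with $J(\hat\mu)\le\inf_{\mathcal M_n}J+1/n$. If $\mathcal M_n$ is empty, both algorithms output a constant string.

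**Algorithm 1 (two pairs).**

1. Find $\hat\mu$. Let $\rho$ be $1/n$ plus the Prokhorov diameter of the set of laws of $w_1$ under the measures in $\mathcal M_n$.
2. Draw $u,\chi(1),\chi(2),\dots$ independently and uniformly from $[0,1]$. Put $Z(w)=\sum_z\chi(z)w_1(z)$.
3. Form the finitely many nonempty cells $E_k=\{w:\lfloor Z(w)/\sqrt\rho+u\rfloor=k\}$. Put $F_k(y)=\int_{E_k}\pi_w(y)\,d\hat\mu$.
4. Label pixel $l$ with the least $k$ that maximizes $F_k(y_l)$.

With one pair, the diameter in step 1 need not tend to zero. We then do not know at which scale a cluster of $\hat\mu$ should count as a single colour. The second algorithm hedges over the scales. Fix a dense sequence $(z_c)_{c\in\mathbb N}$ in $\mathcal W$.

**Algorithm 2 (one pair, parameter $\eta>0$).**

1. Find $\hat\mu$, and draw $R$ uniformly from $[\eta/4,\eta/2]$.
2. For each $i\geq1$, partition $\mathcal W$ according to the least $c$ with $\|w-z_c\|<R/i$. Let $\mathcal Q_i$ be the common refinement of the first $i$ of these partitions. Let $E_c$ be the cell of $\mathcal Q_1$ with index $c$.
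3. Let $\hat m_c^i$ be the largest $\hat\mu$-mass of a cell of $\mathcal Q_i$ inside $E_c$, or $0$ if $E_c$ is empty.
4. For each $y$, put $f_c^i=\hat m_c^i\pi_{z_c}(y)$. Choose a distribution $T(\cdot|y)$ such that
$$\sum_cT(c|y)f_c^i\ \ge\ \max_cf_c^i-\kappa\sum_cf_c^1\qquad\text{for all }i\in[n].\tag{1}$$
5. Draw the label of each pixel $l$ independently from $T(\cdot|y_l)$.

Step 4 is possible by Lemma 9, because $\hat m^i_c$ is nonincreasing in $i$.

**Theorem 5.** *Let $K\ge3$ and $\theta\in\Theta(\mathcal D)$. If $t(\mathcal D)\ge2$, Algorithm 1 satisfies $D(\mathcal C,\theta)\le d_{\rm MCA}(\theta)$. If $t(\mathcal D)\ge1$, Algorithm 2 satisfies $D(\mathcal C,\theta)\le d_{\rm MCA}(\theta)+\kappa+\eta$.*

## V. Proofs

*Proof of Theorem 1.* Clearly $\Pi\le1$, and noiseless channels show that $\Pi\ge0$. If $t=0$, then $\Theta(\mathcal D)$ contains all invertible systems. If $t=1$, it contains all those with $W_1=W_2=W_3$. Theorem 2 thus gives the lower bounds, and Theorem 5 gives the upper bounds. ∎

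*Proof of Theorem 2.* (a) Let $M=r^2$. Let $B_1$ be uniform on $[M]^r$, let the other $B_j$ be constant, and let $V_i$ consist of the first $i$ entries of $B_1$. This is a template with $e_i=0$. For $i<i'$, the law of large numbers gives $\mathbb EA(V_i^n,V_{i'}^n)\to M^{i-i'}\le1/M$.

For each $i$, consider the set of pixels on which $\hat X^n$ agrees with the best renaming of $V_i^n$. Two of these sets share at most $nA(V_i^n,V_{i'}^n)$ pixels. Bonferroni's inequality yields
$$\sum_iA(\hat X^n,V_i^n)\le1+\sum_{i<i'}A(V_i^n,V_{i'}^n).$$
The expectation of the right side is at most $2$ for large $n$. By Theorem 3, some $\theta^{(i)}$ has $d_{\rm MCA}\le\varepsilon$ and $\bar D\ge1-3\varepsilon-2/r$. Since $r$ and $\varepsilon$ are arbitrary, this proves (a).

(b) Let $M\ge5$ be prime and $\lambda=1/\sqrt2$. Over the field $\mathbb F_M$, let $\mathcal F_0$ be the polynomials of degree at most two, and $\mathcal F_1$ the monic cubics. Both sets have $M^3$ elements. Define a symmetric template with $r=2$ as follows.

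- With probability $1-\lambda$, the variable $V_1$ is uniform on $\mathcal F_0$, and $V_2=V_1$.
- With probability $\lambda$, it is uniform on $\mathcal F_1$, and $V_2=(V_1,N)$ with $N$ independent and uniform on $[M]$.
- For $j\le3$, put $B_j=(u_j,V_1(u_j))$ with independent uniform $u_j\in\mathbb F_M$. The other $B_j$ are constant.

Call $B$ *regular* if $u_1,u_2,u_3$ are distinct. This has probability at least $1-3/M$. Exactly one $g_0(B)\in\mathcal F_0$ and one $g_1(B)\in\mathcal F_1$ then pass through the three points. Their posterior probabilities are $1-\lambda$ and $\lambda$. Hence
$$e_1\le1-\lambda+3/M,\qquad e_2\le\lambda+3/M.\tag{2}$$
Given distinct $u_j$, the polynomial $g_0$ is uniform, and $g_1-g_0$ is the monic cubic with roots $u_j$. So every map $\phi$ on $\mathcal F_0$ satisfies
$$\mathbb P\bigl(B\text{ regular},\ g_1=\phi(g_0)\bigr)\le6/M^3.\tag{3}$$

Take $\hat X^n$ from Theorem 3 and condition on $B^n$ and $\hat X^n=\hat x^n$. The variables $V_{i,l}$, $l\in[n]$, remain independent. The count defining $A(\hat x^n,V_i^n)$ depends only on which letter of $\hat x^n$, if any, is assigned by $\tau$ to each value of $V_i$. The number of such assignments is polynomial in $n$. By Hoeffding's inequality and a union bound, the conditional expectation of $A(\hat x^n,V^n_i)$ is at most
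$$\max_\tau\frac1n\sum_l\mathbb P\bigl(\tau(V_{i,l})=\hat x_l\,\big|\,B^n\bigr)+o(1),$$
uniformly in the conditioning. Let $\tau_i$ be a maximizer.

Let $a_1$ be the fraction of pixels that are regular and carry the label $\tau_1(g_1)$. Let $a_0$ be the fraction that are regular and carry the label $\tau_2(g_0)$. Inserting the posterior probabilities gives
$$\begin{aligned}\mathbb EA(\hat X^n,V_1^n)&\le1-\lambda+(2\lambda-1)\mathbb Ea_1+3/M+o(1),\\
\mathbb EA(\hat X^n,V_2^n)&\le(1-\lambda)\mathbb Ea_0+4/M+o(1).\end{aligned}\tag{4}$$
A pixel counted in both fractions has $g_1=\tau_1^{-1}\tau_2(g_0)$. Only finitely many events occur in (3), so the law of large numbers gives $\mathbb E(a_0+a_1)\le1+6/M^3+o(1)$.

Put $\Delta=\max_i[\bar D(\mathcal C,\theta^{(i)})-d_{\rm MCA}(\theta^{(i)})]+4\varepsilon+7/M$. Theorem 3, together with (2) and (4), shows that
$$(2\lambda-1)(1-\mathbb Ea_1)\le\Delta+o(1),\qquad(1-\lambda)(1-\mathbb Ea_0)\le\Delta+o(1).$$
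Consequently,
$$1-\frac6{M^3}\le\Delta\Bigl(\frac1{2\lambda-1}+\frac1{1-\lambda}\Bigr)=(3+2\sqrt2)\Delta=\frac\Delta\kappa .$$
Taking $M$ large and $\varepsilon$ small proves (b). ∎

*Proof of Theorem 3.* Take the systems $\theta_\omega$, $\omega\in[r]^{\mathbb N}$, and the map $b$ of Lemma 6 below. For $n$ independent draws from the template, extended by $Y$ as in that lemma, put
$$S_n^i(\omega)=\mathbb E\,A(C_n(Y^n),V_i^n).$$
This is the mean, under $q_{\theta_\omega}^{\otimes n}$, of a bounded function of $Y^n$ that does not depend on $\omega$. It is therefore continuous in $\omega$.

Let $D_i$ be the supremum of $\bar D(\mathcal C,\theta_\omega)$ over all $\omega$ with $\liminf_s\omega_s=i$. Choose $\theta^{(i)}$ among these systems with $\bar D\ge D_i-\varepsilon$. By Lemma 6(iii), $d_{\rm MCA}(\theta^{(i)})\le e_i+\varepsilon$. Changing one pixel changes $A$ by at most $1/n$. Hence Lemma 6(iii) also shows that every $\omega$ with lower limit $i$ satisfies
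$$S_n^i(\omega)\ge1-D_i-2\varepsilon\tag{5}$$
for all large $n$.

We find one sequence for which this holds for every $i$. Let $u_0$ be the empty word. Given a finite word $u_{i-1}$, let $\Omega_i$ be the compact space of sequences that begin with $u_{i-1}$ and continue with letters from $\{i,\dots,r\}$.

The sequences with lower limit $i$ form a dense $G_\delta$ in $\Omega_i$. They are covered by the closed sets
$$\{\omega\in\Omega_i:(5)\text{ holds for all }n\ge N\},\qquad N\in\mathbb N.$$
By Baire's theorem, one of these sets has an interior point. It thus contains all members of $\Omega_i$ that begin with some word $u_i$, which extends $u_{i-1}$ by letters from $\{i,\dots,r\}$.

The sequence $\omega^*=u_r\,r\,r\,r\cdots$ lies in all $r$ of the selected closed sets. Given $B^n$, draw $Y^n$ pixel by pixel from $q_{\theta_{\omega^*}}$ conditioned on $b(Y)=B$, and put $\hat X^n=C_n(Y^n)$. By (5), this map has the claimed property. ∎

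The family used above is the core of the construction.

**Lemma 6.** *Given a template and $0<\varepsilon<1$, there are invertible systems $\theta_\omega$, $\omega\in[r]^{\mathbb N}$, and a map $b$ on $\mathbb N^K$ with the following properties.*

*(i) The map $\omega\mapsto q_{\theta_\omega}$ is continuous from the product topology to $\ell^1$.*

*(ii) Under $q_{\theta_\omega}$, the variable $b(Y)$ has the law of $B$.*

*(iii) Extend the template by drawing $Y$ from $q_{\theta_\omega}$ conditioned on $b(Y)=B$, and let $i=\liminf_s\omega_s$. The values of $V_i$ are colours of $\theta_\omega$. One can adjoin $X$ so that $(X,Y)\sim P_{\theta_\omega}$ and $\mathbb P(X\ne V_i)\le\varepsilon$.*

*For a symmetric template, all these systems have $W_1=W_2=W_3$.*

*Proof.* **Colours and tags.** The output of copy $j$ is a triple $(b_j,k_j,f_j)$. Here $b_j$ lies in a finite set containing all values of $B_1,\dots,B_K$, $k_j\in\mathbb N$ is a *position*, and $f_j=\pm1$. We put $b(y)=(b_1,\dots,b_K)$.

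A colour is specified by its weight, a product distribution $\beta$ of $b$ called its *base law*, and *tags* $\xi_1,\dots,\xi_K\in[-1,1]^{\mathbb N}$. Its output has the product distribution
$$\beta(b)\prod_j2^{-k_j-1}\bigl(1+f_j\xi_j(k_j)\bigr).\tag{6}$$

For $s\ge1$ let $\delta_s=\varepsilon2^{-s}/(2r)$. Let $\alpha^{(s)}$ be the random vector that Lemma 8 provides for $\delta_s$. We use part (b) of that lemma if the template is symmetric, and part (a) otherwise. Choose decreasing numbers $\sigma_s>0$ with $\sigma_s\le\varepsilon/(2K)$ and $\sigma_s|\alpha_j^{(s)}|\le1/2$ for all $j$ and all values of $\alpha^{(s)}$.

**The stages.** Put $\omega_0=1$. We construct systems $\vartheta_0,\vartheta_1,\dots$, each with finitely many colours. The *main* colours of $\vartheta_s$ are the values $v$ of $V_{\omega_s}$ that have positive probability. Such a colour has weight $\gamma_s\mathbb P(V_{\omega_s}=v)$, and its base law $\beta^v$ is the law of $B$ given $V_{\omega_s}=v$. It uses one tag $\xi^v$ on all copies. All other colours are called *rare*.

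Initially $\gamma_0=1$, all tags vanish, and there are no rare colours. Stage $s$ consists of a split or a merge, followed by a marking.

*Split*, if $\omega_s\ge\omega_{s-1}$. Replace each main colour by the values of $V_{\omega_s}$ that refine it. They inherit its tag, and $\gamma_s=\gamma_{s-1}$.

*Merge*, if $\omega_s<\omega_{s-1}$. Let $s_0<s$ be the last stage with $\omega_{s_0}\le\omega_s$. Put $\delta=\delta_{s_0+1}$ and $\alpha=\alpha^{(s_0+1)}$. For each value $v$ of $V_{\omega_s}$, consider the main colours $u$ that refine $v$, with weights $\lambda_u$. Let $\xi^v$ be the weighted mean of their tags, and put $\zeta^u=\xi^u-\xi^v$. Replace these colours by

- the main colour $v$, with tag $\xi^v$ and weight $(1-\delta)\sum_u\lambda_u$;
- for each $u$ and each value $a$ of $\alpha$, a new rare colour with weight $\delta\lambda_u\mathbb P(\alpha=a)$, base law $\beta^u$, and tags $\xi_j=\xi^v+a_j\zeta^u$.

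*Marking.* Assign to every existing colour its own position, using the smallest positions not assigned before. Set all tags of that colour to $\sigma_s$ at that position. The tags of the other colours remain zero there.

In the symmetric case, every colour has the same tag and the same base marginal on copies $1,2,3$. These three channels therefore coincide.

**The stages are well defined.** We use the following observation.

> $(*)$ As long as the letters after stage $s'$ are at least $\omega_{s'}$, every colour descending from a main colour $v$ of $\vartheta_{s'}$ has the same tag entries as $v$ at all positions assigned up to stage $s'$.

Indeed, each merge in this period combines descendants of a single $v$. By induction, $\zeta^u$ vanishes at those positions.

The entries of main tags at positions assigned in stage $s'$ always lie in $[0,\sigma_{s'}]$. Applying $(*)$ to $s_0$ therefore gives $\|\zeta^u\|_\infty\le\sigma_{s_0+1}$ in every merge. Hence the new tags lie in $[-1,1]^{\mathbb N}$.

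The pair $(s_0,\omega_s)$ determines the merge, since $s$ is the first stage after $s_0$ whose letter is at most $\omega_s$. Each $\delta_{s_0+1}$ is thus used in at most $r$ stages. It follows that $\gamma_s\ge1-\varepsilon/2$ for all $s$.

**Splits and merges preserve the output distribution.** For splits this is the law of total probability. For a merge, put
$$G_S^u=\prod_{j\in S}f_j\zeta^u(k_j)\prod_{j\notin S}\bigl(1+f_j\xi^v(k_j)\bigr),\qquad S\subset[K].$$
Apart from the factor $\prod_j2^{-k_j-1}$, the colours that are removed contribute
$$\sum_u\lambda_u\beta^u(b)\sum_SG_S^u.$$
Since $\sum_u\lambda_u\beta^u=(\sum_u\lambda_u)\beta^v$, their replacements contribute the same sum, except that each term with $S\ne\emptyset$ is multiplied by $\delta\,\mathbb E\prod_{j\in S}\alpha_j$.

By Lemma 8 this factor is $1$, except possibly for $|S|=1$ in the symmetric case. There the terms with $|S|=1$ vanish when summed over $u$, because $\beta^u$ does not depend on $u$ and $\sum_u\lambda_u\zeta^u=0$.

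The marking in stage $s$ only affects positions $k\ge s$. Consequently,
$$q_{\vartheta_{s'}}(y)=q_{\vartheta_s}(y)\qquad\text{whenever }s'\ge s\ge\max_jk_j.\tag{7}$$
No operation changes the law of $b(Y)$.

**The limit.** Let $i=\liminf_s\omega_s$. Call a stage $s\geq1$ *late* if $\omega_s=i$ and no later letter is smaller. There are infinitely many late stages.

The colours of $\theta_\omega$ are the values of $V_i$ and all rare colours ever created. Along the late stages, each of their tag entries is eventually constant. For main colours this follows from $(*)$, and rare colours change only by markings. The weights of rare colours are constant and sum to $1-\gamma$, where $\gamma=\lim_s\gamma_s$. Define $\theta_\omega$ by the limiting weights and tags. Then $P_{\vartheta_s}\to P_{\theta_\omega}$ along late stages, pointwise and hence in norm.

This proves (ii). By (7), the restriction of $q_{\theta_\omega}$ to $\{\max_jk_j\le s\}$ depends only on $\omega_1,\dots,\omega_s$. The complement of this set has probability at most $K2^{-s}$, which proves (i).

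For (iii), let $Q(v,y)=\mathbb P(V_i=v,B=b(y))\prod_j2^{-k_j-1}$. This is a probability distribution. By (6),
$$P_{\theta_\omega}(v,y)\ge\gamma(1-\sigma_1)^KQ(v,y)\ge(1-\varepsilon)Q(v,y).$$
Sum this over $v$, and then multiply by $\mathbb P(V_i=v|B=b(y))$. This shows that the law of $(V_i,Y)$ also dominates $(1-\varepsilon)Q$. The two laws have the same $Y$-marginal, so a maximal coupling conditional on $Y$ gives (iii).

**Invertibility.** Suppose that $\sum_xh(x)w_j(\cdot|x)=0$ with $h\in\ell^1$. Sum against $f_j$ over all outputs with $k_j=k$. By (6), this gives
$$\sum_xh(x)\xi_j^x(k)=0\qquad\text{for every position }k,$$
where $\xi^x_j$ is the tag of colour $x$ on copy $j$.

Fix a colour $x$ and a late stage $s$ at which it is present. Let $k$ be the position assigned to it in that stage. Then $\xi_j^x(k)=\sigma_s$, and all other colours of $\vartheta_s$ have entry $0$ there. By $(*)$, colours created later have entry $0$ or $\sigma_s$. Thus
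$$|h(x)|\le\sum_{x'\text{ rare, created after stage }s}|h(x')|.$$
The right side tends to zero as $s\to\infty$, so $h=0$.

Finally, embed the colours in $\mathbb N$. Give each unused element of $\mathbb N$ probability zero, and let every channel map it to a private extra output letter. This preserves invertibility. Identify the resulting output alphabet with $\mathbb N$, in the same way for all $\omega$ and $j$. ∎

*Proof of Theorem 4.* For $z\in\mathbb N$ let $a_z(w)=w_1(z)$. These functions span a dense subspace of $L^2(\nu)$. Indeed, if $h$ is orthogonal to all of them, then $x\mapsto p(x)h(w^x)$ is an $\ell^1$ vector in the kernel of $W_1$.

Since $w_1=w_2$, the inner product $\langle a_z,a_{z'}\rangle$ equals $q_\theta(Y_1=z,Y_2=z')$ in both $L^2(\nu)$ and $L^2(\mu)$. Hence $a_z\mapsto a_z$ extends to an isometry $U:L^2(\nu)\to L^2(\mu)$. It satisfies $U1=1$, because $\sum_za_z=1$.

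Let $c(w)=w_j(z'')$ for some $j\ge3$. In both spaces, $\langle ca_z,a_{z'}\rangle$ equals $q_\theta(Y_1=z,Y_2=z',Y_j=z'')$. So $U(ca_z)$ is the orthogonal projection of $ca_z\in L^2(\mu)$ onto the range of $U$. Therefore
$$\int c^2a_z^2\,d\nu\le\int c^2a_z^2\,d\mu,$$
with equality only if $U(ca_z)=ca_z$. Summing over $z$ and $z''$ gives $J_j(\nu)\le J_j(\mu)$.

Suppose that $J_j(\nu)=J_j(\mu)$ for all $j$ in a nonempty set $S\subset\{3,\dots,K\}$. Write $w_S=(w_j)_{j\in S}$. We claim that $(w_1,w_S)$ has the same law under $\mu$ and $\nu$.

By density, $U(ch)=c\,Uh$ for every $h\in L^2(\nu)$ and every coordinate $c$ of $w_S$. Hence $Ug=g$ for every polynomial $g$ in these coordinates, and
$$\int g\,d\mu=\langle Ug,U1\rangle=\int g\,d\nu.$$
Apply the Stone–Weierstrass theorem on the cube $[0,1]^{\mathbb N\times S}$. It shows that $w_S$ has the same law under both measures, and that polynomials are dense in $L^2$ of this law. So $Ug=g$ for every bounded measurable function $g$ of $w_S$.

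The rows of an invertible channel are distinct, so under $\nu$ the tuple $w_S$ determines the colour. Thus $a_z=g_z(w_S)$ in $L^2(\nu)$ for some bounded measurable $g_z$. Applying $U$ gives the same identity in $L^2(\mu)$. This proves the claim.

Part (a) is the claim with $S=\{3,\dots,K\}$. Part (b) follows by applying (a) in both directions. For (c), we have $w_3=w_4$, and hence
$$J_3(\mu)=q_\theta(Y_1=Y_2,\ Y_3=Y_4)=J_3(\nu).$$
The claim then applies with $S=\{3\}$. ∎

*Proof of Theorem 5.* Fix pictures $x^n$ with types $p_n\to p$. Let $\hat P$ be the joint type of the pairs $(x_l,y_l)$. Call the data *typical* if both $\hat P$ and $\hat q$ lie within $n^{-1/4}$ of their expectations in $\ell^2$. Each expected squared deviation is at most $1/n$, so the data are typical with probability at least $1-2n^{-1/2}$.

It therefore suffices to argue along an arbitrary sequence of typical data, with the remaining randomness coming from the algorithm. Lemma 7 below applies to such a sequence.

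**Algorithm 1.** The rows of $W_1$ are distinct, so for almost every $\chi$ the numbers $Z(w^x)$ are distinct. Fix such a $\chi$. Fix also a finite set $\mathcal X_0$ of colours with $p(\mathcal X_0)\ge1-\varepsilon$.

We have $|Z(w)-Z(w')|\le\|w_1-w_1'\|$. Hence, with probability at least $1-2|\mathcal X_0|\sqrt\rho\to1$ over $u$, each of the sets $\{\|w_1-w_1^x\|\le\rho\}$, $x\in\mathcal X_0$, lies in a single cell $E_{k(x)}$. Consider any sequence of such shifts $u$. The indices $k(x)$ are eventually distinct, and Lemma 7 gives $\liminf\hat\mu(E_{k(x)})\ge p(x)$.

For every $\gamma>0$, the cell $E_{k(x)}$ eventually lies in the closed set $\{|Z-Z(w^x)|\le\gamma\}$. Use weak convergence and then let $\gamma\to0$. This gives
$$\limsup_n\int_{E_{k(x)}}h\,d\hat\mu\le p(x)h(w^x)$$
for every continuous $h:\mathcal W\to[0,1]$. Applied to $h$ and $1-h$, and combined with the lower bound on the mass, this shows that the integral converges to $p(x)h(w^x)$. Taking $h=1$ and $h(w)=\pi_w(y)$, Scheffé's lemma gives $\|F_{k(x)}-P_\theta(x,\cdot)\|\to0$. The remaining cells have total mass at most $\varepsilon+o(1)$.

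Let $g(y)$ be the label given to $y$. Renaming $x$ as $k(x)$, we obtain
$$\begin{aligned}A&\ge\sum_{x\in\mathcal X_0}\ \sum_{y:\,g(y)=k(x)}\hat P(x,y)\ \ge\ \sum_y\max_kF_k(y)-\varepsilon-o(1)\\
&\ge\sum_y\max_{x\in\mathcal X_0}P_\theta(x,y)-\varepsilon-o(1)\ \ge\ 1-d_{\rm MCA}(\theta)-2\varepsilon-o(1).\end{aligned}$$
Dominated convergence over $\chi$ finishes this case, as $\varepsilon$ is arbitrary.

**Algorithm 2.** Almost surely $\|w^x-z_c\|\ne R/i$ for all $x,c,i$. Fix such an $R$. Every $w^x$ is then an interior point of its cell in every $\mathcal Q_i$, so all cell boundaries are $\nu$-null. Weak convergence and Scheffé's lemma give
$$\sum_{E\in\mathcal Q_i}|\hat\mu(E)-\nu(E)|\to0\qquad\text{for each }i.$$

Define $m_c^i$ like $\hat m_c^i$, but with $\nu$ in place of $\hat\mu$. Let $m_c$ be the largest $p(x)$ with $w^x\in E_c$, or $0$ if there is none. If $m_c>0$, let $x_c$ be a colour attaining it.

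The cells of $\mathcal Q_i$ have diameter at most $\eta/i$, so they eventually separate any finite set of atoms. Thus $m_c^i\to m_c$ as $i\to\infty$. Since $m_c^i\le\nu(E_c)$, dominated convergence yields
$$\lim_{i\to\infty}\limsup_{n\to\infty}\sum_c|\hat m_c^i-m_c|=0.$$
Sum (1) over $y$ and use $\sum_c\hat m_c^1\le1$. By the last display, with $i$ arbitrarily large,
$$\sum_{y,c}T(c|y)\,m_c\pi_{z_c}(y)\ \ge\ \sum_y\max_cm_c\pi_{z_c}(y)-\kappa-o(1).\tag{8}$$

For $w^x\in E_c$ we have $\|\pi_{w^x}-\pi_{z_c}\|\le\eta/2$. So the sum on the right of (8) is at least $1-d_{\rm MCA}(\theta)-\eta/2$. The sum on the left is at most
$$\sum_y\sum_{c:\,m_c>0}T(c|y)\hat P(x_c,y)+\eta/2+o(1).$$
This double sum is the expected fraction of pixels that have some colour $x_c$ and receive the label $c$. The fraction has variance at most $1/n$, and it is a lower bound on $A$. Hence $A\ge1-d_{\rm MCA}(\theta)-\kappa-\eta-o(1)$ in probability. Dominated convergence over $R$ completes the proof. ∎

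**Lemma 7.** *In the setting of the preceding proof, along any sequence of typical data, $\|\hat P-P_\theta\|\to0$ and $\hat\mu\to\nu$ weakly. If $t(\mathcal D)\ge2$, then also $\rho\to0$, and $\hat\mu\{\|w_1-w_1^x\|\le\rho\}\ge p_n(x)-\rho$ for every $x$.*

*Proof.* Typicality gives $\hat P\to P_\theta$ pointwise, and hence in norm. It also shows that $\nu_n=\sum_xp_n(x)\delta_{w^x}$ belongs to $\mathcal M_n$.

Take any $\mu_n\in\mathcal M_n$. Then $q_{\mu_n}\to q_\theta$ pointwise and in norm. Given $\varepsilon>0$, there are therefore numbers $N_m$ with
$$\int\sum_j\sum_{z>N_m}w_j(z)\,d\mu_n\le\varepsilon4^{-m}\qquad\text{for all }m,n.$$
By Markov's inequality, the compact set $\{w:\sum_j\sum_{z>N_m}w_j(z)\le2^{-m}\text{ for all }m\}$ has $\mu_n$-mass at least $1-\varepsilon$. By Prokhorov's theorem $(\mu_n)$ is relatively compact. Every limit point $\mu$ satisfies $q_\mu=q_\theta$.

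The integrand of $J$ is bounded and continuous, and $J(\hat\mu)\le J(\nu_n)+1/n\to J(\nu)$. By Theorem 4(a), the only limit point of $\hat\mu$ is $\nu$.

If $t\ge2$, Theorem 4(c) shows that the law of $w_1$ converges to its law under $\nu$ for *every* choice of $\mu_n\in\mathcal M_n$. Hence $\rho\to0$. The last assertion holds because the laws of $w_1$ under $\hat\mu$ and $\nu_n$ have Prokhorov distance less than $\rho$. ∎

## VI. Conclusions

The theorem of [1] does not extend to injective channels on a countably infinite alphabet, for any number of copies. For $K\ge3$ and Hamming distortion, two disjoint pairs of copies with a shared channel are necessary and sufficient to restore it. One pair makes the model identifiable and leaves a price of exactly $3-2\sqrt2$.

Our lower bounds use channels without a bounded inverse, and we make no claim about the price when a bounded inverse is assumed. We also leave open whether the infimum defining $\Pi$ is attained for one pair, and what the price is for continuous outputs.

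## Appendix A: Additional proofs

For a vector $\alpha$ and a set $S$ of indices, write $\alpha_S=\prod_{j\in S}\alpha_j$.

**Lemma 8.** *Let $0<\delta<1$ and $K\ge3$. Each of the following conditions is met by some finitely valued random vector $\alpha\in\mathbb R^K$.*

*(a) $\delta\,\mathbb E\alpha_S=1$ for all nonempty $S\subset[K]$.*

*(b) $\alpha_1=\alpha_2=\alpha_3$, and $\delta\,\mathbb E\alpha_S=1$ whenever $|S|\ge2$.*

*Proof.* Let $I$ be a finite index set and $h\in\mathbb R$. For large $H$, the numbers
$$2^{-|I|}\Bigl(1+h\sum_{\emptyset\ne S\subset I}H^{-|S|}f_S\Bigr),\qquad f\in\{\pm1\}^I,$$
form a probability distribution. Under it, $\mathbb E(Hf)_S=h$ for every nonempty $S\subset I$. Taking $I=[K]$ and $h=1/\delta$ proves (a).

For (b), put $L=\sqrt{2/(5\delta)}$ and $\gamma=5/(9L)<1$. Let $a$ take each of the values $L,2L$ with probability $(1+\gamma)/4$, and each of $-L,-2L$ with probability $(1-\gamma)/4$. Then
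$$\mathbb Ea^2=5L^2/2=1/\delta,\qquad\mathbb Ea^3=9\gamma L^3/2=1/\delta.$$
The Vandermonde matrix of four distinct points is invertible. So there is a function $h$ with $\mathbb E[a^kh(a)]=1/\delta$ for $k=0,1,2,3$. Set $\alpha_1=\alpha_2=\alpha_3=a$. Given $a$, draw $(\alpha_4,\dots,\alpha_K)$ as in the first paragraph, with $h(a)$ in place of $h$. ∎

**Remark.** There is no such vector for two pairs. It would need $\mathbb E\alpha_1\alpha_3=\mathbb E(\alpha_1\alpha_3)^2=1/\delta$, which forces $\delta\ge1$.

**Lemma 9.** *Let $f^1\ge f^2\ge\dots\ge f^n\ge0$ be summable sequences, ordered entrywise. There is a probability distribution $T$ such that*
$$\sum_cT_cf_c^i\ge\max_cf_c^i-\kappa\sum_cf_c^1\qquad\text{for all }i\in[n].$$

*Proof.* We may keep only finitely many indices $c$, including a maximizer for each $i$. Regard $f$ as a matrix with $n$ rows and $k$ columns. We must bound by $\kappa\sum_cf_c^1$ the value of the zero-sum game in which the row player receives $\max_{c'}f_{c'}^i-f_c^i$.

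Take a counterexample with $n+k$ minimal. Clearly $k\ge2$. If a column could be deleted without changing any row maximum, we would obtain a smaller counterexample. So every column is the unique maximizer of some row, and $n\ge k$.

In a game with $k$ columns, the row player has an optimal strategy supported on at most $k$ rows [17]. Deleting the other rows preserves the value and does not increase the sum of the first row. Hence $n=k$, and we can number the columns so that column $i$ is the maximizer of row $i$.

Normalize $\sum_cf_c^1=1$ and put $h_i=f_i^i$. Then $h_1\ge\dots\ge h_k$ and $\sum_ih_i\le1$. Moreover, $f_c^i\ge h_c$ for $c\ge i$. In a counterexample $h_1>\kappa$, so let $m$ be the last index with $h_m>\kappa$. Set
$$T_c=1-h_{c+1}/h_c\quad(c<m),\qquad T_m=1-\kappa/h_m,\qquad T_c=0\quad(c>m).$$
For $i\le m$ we get $\sum_cT_cf_c^i\ge\sum_{c=i}^mT_ch_c=h_i-\kappa$. For $i>m$ there is nothing to prove.

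Unused probability may be placed anywhere, so we reach a contradiction once $\sum_cT_c\le1$. Put $g_c=h_c/h_m$, so that $g_m=1$ and $\sum_{c\le m}g_c\le1/h_m$. It suffices to show
$$\sum_{c<m}\Bigl(1-\frac{g_{c+1}}{g_c}-\kappa g_c\Bigr)\le\kappa.\tag{9}$$

Let $\psi(g)=\max\{0,1-2\sqrt{\kappa g}\}$. Since $1-2\sqrt\kappa=\kappa$, we have $\psi(1)=\kappa$. Thus (9) follows by telescoping from the inequality
$$1-h/g-\kappa g\le\psi(h)-\psi(g)\qquad(g\ge h\ge1).\tag{10}$$

If $\psi(g)=0$, then (10) follows from $h/g+\kappa g\ge2\sqrt{\kappa h}$. Otherwise put $u=\sqrt g-\sqrt h$. Then $0\le u\le1/(2\sqrt\kappa)-1=\sqrt\kappa/2$, and the right side of (10) equals $2\sqrt\kappa\,u$. We also have $1-h/g\le2u$ and $g\ge1+2u$. The left side is therefore at most
$$2(1-\kappa)u-\kappa=4\sqrt\kappa\,u-\kappa\le2\sqrt\kappa\,u.\qquad∎$$
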